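\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CLL}{\hat C^{(LL)}}

\begin{document}
\title[The iterated logarithm for the local linear copula estimator]{A short proof of the uniform in bandwidth law of the iterated logarithm for the local linear copula estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the uniform in bandwidth law of the iterated logarithm stated by Ba, Seck and Lo for the local linear kernel estimator of a copula. It starts from the classical law for the ordinary empirical distribution function and needs no uniform in bandwidth inequality, entropy calculation or Gaussian approximation. Their bound $3$ on the limit improves to $2$ for unimodal kernels, and to $1/2$ for all kernels when the partial derivatives of the copula are continuous. Two examples show that the original statement, read literally, is false: some condition on the smoothing of the margins is needed, and the bound $3$ can fail outside the two cases just named. Almost sure confidence bands follow.
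\end{abstract}

\maketitle

\section{Introduction}

Let $(X,Y)$ be a random vector with continuous marginal distribution functions $F$ and $G$. Its copula $C$ is the distribution function of $(U,V)=(F(X),G(Y))$, so that (Sklar \cite{Sk})
$$\PP(X\le x,Y\le y)=C(F(x),G(y)).$$
Every copula is nondecreasing and $1$-Lipschitz in each variable, and lies between $W(u,v)=\max(u+v-1,0)$ and $M(u,v)=\min(u,v)$.

Deheuvels \cite{De} estimated $C$ by the empirical copula. Chen and Huang \cite{CH} introduced a smooth estimator whose boundary bias is reduced by local linear kernels, and Omelka, Gijbels and Veraverbeke \cite{OGV} proved its weak convergence. Ba, Seck and Lo \cite[Theorem 2.1]{BSL} then stated a law of the iterated logarithm (LIL) for this estimator, uniformly in the bandwidth, and based confidence bands on it. Our purpose is to prove this law simply.

The only argument known to us is that of \cite{BSL}, repeated in \cite{BSL2}. It combines the general theorem of Mason and Swanepoel \cite{MS}, the verification of its variance, entropy and measurability hypotheses, a Kiefer process approximation of the empirical copula process (see \cite{BZ}), and Wichura's LIL \cite{Wi}. It also identifies the empirical copula process with the empirical process for known margins \cite[(3.1)]{BSL}. That step is not valid: on the edge $v=1$ the first process tends to zero and the second to a Brownian bridge.

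We recall the estimator. Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. Let $k$ be a bounded symmetric probability density vanishing outside $[-1,1]$, with distribution function $K$. For nonrandom bandwidths $b_{n1},b_{n2}\to0$, put
$$\hat F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{b_{n1}}\Big),\qquad \hat G_n(y)=\frac1n\sum_{i=1}^nK\Big(\frac{y-Y_i}{b_{n2}}\Big),$$
and $\hat U_i=\hat F_n(X_i)$, $\hat V_i=\hat G_n(Y_i)$. For $u\in[0,1]$ and $0<h<1$, set
$$k_{u,h}(t)=\frac{k(t)(a_2-a_1t)}{a_0a_2-a_1^2}\,\I\Big\{\frac{u-1}h<t<\frac uh\Big\},\qquad a_j=\int_{(u-1)/h}^{u/h}t^jk(t)\,dt .$$
With $K_{u,h}(x)=\int_{-\infty}^xk_{u,h}(t)\,dt$, the estimator is
\begin{equation}\label{est}
\CLL_{n,h}(u,v)=\frac1n\sum_{i=1}^nK_{u,h}\Big(\frac{u-\hat U_i}h\Big)K_{v,h}\Big(\frac{v-\hat V_i}h\Big).
\end{equation}

Our proof treats \eqref{est} as a signed local average of one function that does not depend on $h$. Uniformity in $h$ then becomes a deterministic matter. This device is old: see Winter \cite{Win} for distribution functions, and Janssen, Swanepoel and Veraverbeke \cite{JSV} and Segers, Sibuya and Tsukahara \cite{SST} for Bernstein and beta copulas. We expand the unsmoothed function by the usual decomposition of the empirical copula process (Stute \cite{St}, Segers \cite{Se}), but along convergent subsequences, so that no rate for the remainder is needed. Two elementary observations finish the proof. The upper bound holds because a certain random variable has range at most $1$. The lower bound comes from a single test function, constant on four quadrants.

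Section 2 contains the statements and Section 3 the proofs. The two appendices examine the hypotheses and are not used in Section 3.

\section{Main results and applications}

\subsection{Results}

Write $\|\cdot\|$ for the supremum norm, $R_n=(n/(2\log\log n))^{1/2}$, $\bar F_n=\E\hat F_n$ and $\bar G_n=\E\hat G_n$. We ask that the bias of the marginal estimators be negligible:
$$(H)\qquad R_n\beta_n\to0,\quad\text{where }\beta_n=\|\bar F_n-F\|+\|\bar G_n-G\|.$$
The kernel enters through the constant
$$\kappa=\Big(1-\frac{\mu_1^2}{\mu_0\mu_2}\Big)^{-1},\qquad \mu_j=\int_0^1t^jk(t)\,dt,$$
which is finite by the strict Cauchy--Schwarz inequality.

\begin{theorem}\label{t1}
Assume $(H)$, and let the partial derivatives $C_u$ and $C_v$ exist on $(0,1)^2$. Let $c>0$, and let $b_n\to0$ with $b_n\ge c(\log n)/n$ for large $n$. Then there is a constant $A(c)$ with $0<A(c)\le\kappa/2$ such that, almost surely,
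\begin{equation}\label{lil}
\limsup_{n\to\infty}\ R_n\sup_{\frac{c\log n}n\le h\le b_n}\ \sup_{(u,v)\in[0,1]^2}\big|\CLL_{n,h}(u,v)-\E\CLL_{n,h}(u,v)\big|=A(c).
\end{equation}
Moreover, $A(c)\le3$ in each of the following cases.
\begin{itemize}
\item[(a)] If $k$ is nonincreasing on $[0,1]$, then $A(c)\le2$.
\item[(b)] If $C_u$ is continuous on $(0,1)\times[0,1]$ and $C_v$ is continuous on $[0,1]\times(0,1)$, then $A(c)=\sigma\le1/2$ for every $k$, where
$$\sigma^2=\sup_{0<u,v<1}\operatorname{Var}\big(\I\{U\le u,V\le v\}-C_u(u,v)\I\{U\le u\}-C_v(u,v)\I\{V\le v\}\big).$$
\end{itemize}
\end{theorem}

\begin{remark}\label{r1}
Theorem 2.1 of \cite{BSL} asserts \eqref{lil} with $0<A(c)\le3$, for some $c>0$ and for $b_n\ge1/\log n$, when $C$ has bounded first partial derivatives. We allow every $c$ and smaller $b_n$, but we make two provisos. Neither can simply be deleted.

(i) No condition on the marginal smoothing is stated in \cite{BSL}, although the proof replaces $F\circ\hat F_n^{-1}$ by the identity. Without some condition the limit in \eqref{lil} can be infinite, even for independent $X$ and $Y$ (Appendix A). Condition $(H)$ holds for any continuous margins if $b_{n1},b_{n2}$ decrease fast enough, and for margins with bounded second derivatives if $R_nb_{nj}^2\to0$. It follows from the standing assumption of \cite{OGV}, that $\|\hat F_n-F_n\|$ and $\|\hat G_n-G_n\|$ are $o_P(n^{-1/2})$ for the empirical margins $F_n,G_n$, because $\|\bar F_n-F\|\le\|\hat F_n-F_n\|+2\|F_n-F\|$. For regular margins, such as normal, exponential or uniform ones, $(H)$ can be dropped altogether (Appendix A).

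(ii) If the partial derivatives merely exist and the kernel is bimodal, $A(c)$ can exceed $3$ (Appendix B). Case (a) includes the Epanechnikov kernel used in \cite{BSL}. Case (b) includes every copula covered by the strong approximation \cite[Theorem 2.1]{BZ}, which assumes continuous second derivatives.
\end{remark}

The bias is handled by the same tools (compare \cite[Theorem 2.2]{BSL}).

\begin{theorem}\label{t2}
Assume $(H)$, let $C$ have bounded second partial derivatives on $[0,1]^2$, and let $R_nb_n^2\to0$. Then
$$R_n\sup_{0<h\le b_n}\|\E\CLL_{n,h}-C\|\to0 .$$
\end{theorem}

\subsection{Application to confidence bands}

\begin{theorem}\label{t3}
Under the assumptions of Theorem \ref{t2}, let $\hat h_n(u,v)\in(0,b_n]$ depend in any way on the data and on $(u,v)$. Then, almost surely,
$$\limsup_{n\to\infty}R_n\sup_{(u,v)\in[0,1]^2}\big|\CLL_{n,\hat h_n(u,v)}(u,v)-C(u,v)\big|=\sigma .$$
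\end{theorem}

Thus, for $0<\epsilon<1$, the band of half-width $(1+\epsilon)\sigma/R_n$ around the estimator almost surely contains $C$ for all large $n$, while the band of half-width $(1-\epsilon)\sigma/R_n$ fails infinitely often. The half-width $(1+\epsilon)/(2R_n)$ is valid without knowledge of $\sigma$.

\subsection{Concluding remarks}

The constant $\sigma$ is the one known for the unsmoothed empirical copula; see \cite[Corollary 3.4]{BZ}, where a similar result is credited to \cite{De}. The sharpness in Theorem \ref{t3} concerns sample paths. We do not claim, as \cite[Theorem 2.3]{BSL} does, that the coverage probability of the narrower band tends to zero. The hypotheses $b_n\ge1/\log n$ and $R_nb_n^2\to0$ of that statement cannot hold together.

\section{Proofs}

Put $(U_i,V_i)=(F(X_i),G(Y_i))$ and
$$\alpha_n(u,v)=R_n\Big(\frac1n\sum_{i=1}^n\I\{U_i\le u,V_i\le v\}-C(u,v)\Big).$$
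We quote one result on empirical processes, the classical LIL for an i.i.d.\ sample. It is due to Finkelstein \cite{Fi} in dimension one; for higher dimensions see \cite{Wi,Ri}, or \cite{KD} applied to the class of quadrants. It involves no estimated margins, kernels or bandwidths.

\begin{fact}
Almost surely, $(\alpha_n)$ is relatively compact for the supremum norm, and its set of limit points is the set $\mathcal K$ of functions
$$g(u,v)=\E\big[f(U,V)\,\I\{U\le u,V\le v\}\big],\qquad \E f(U,V)=0,\quad\E f(U,V)^2\le1 .$$
\end{fact}

Since $U$ and $V$ are uniform, each $g\in\mathcal K$ is continuous, and $g(\cdot,1)$ and $g(1,\cdot)$ vanish at $0$ and $1$.

On the open square $(0,1)^2$ define
$$\hat C_n(u,v)=\frac1n\sum_{i=1}^n\I\{\hat U_i\le u,\hat V_i\le v\},\qquad Z_n=R_n(\hat C_n-\E\hat C_n).$$
For a bounded measurable function $\varphi$ on $(0,1)^2$ and $(u,v)\in[0,1]^2$, let
$$T_h\varphi(u,v)=\iint\varphi(u-sh,v-th)\,k_{u,h}(s)k_{v,h}(t)\,ds\,dt .$$
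The indicators in the kernels keep the argument of $\varphi$ in $(0,1)^2$. As $K_{u,h}((u-x)/h)=\int\I\{x\le u-sh\}k_{u,h}(s)\,ds$, we have $\CLL_{n,h}=T_h\hat C_n$. By Fubini's theorem,
\begin{equation}\label{rep}
R_n\big(\CLL_{n,h}-\E\CLL_{n,h}\big)=T_hZ_n .
\end{equation}
We study $T_h$ and $Z_n$ separately.

\begin{lemma}\label{l1}
Let $h\le1/2$. Then $T_h$ fixes affine functions, and for all $z\in[0,1]^2$ and $\ell\in\mathbb R$,
\begin{equation}\label{loc}
|T_h\varphi(z)-\ell|\le\kappa\sup_{|z'-z|_\infty\le h}|\varphi(z')-\ell| .
\end{equation}
If $k$ is nonincreasing on $[0,1]$, then $\kappa\le4$.
\end{lemma}

\begin{proof}
By definition $\int k_{u,h}=1$ and $\int tk_{u,h}(t)\,dt=0$, which gives the first claim. The interval $((u-1)/h,u/h)$ contains $(0,1)$ or $(-1,0)$, so $a_0\ge\mu_0$, $a_2\ge\mu_2$ and $|a_1|\le\mu_1$. By Cauchy--Schwarz,
\begin{equation}\label{L1}
\Big(\int|k_{u,h}|\Big)^2\le a_0\,\frac{a_0a_2^2-a_1^2a_2}{(a_0a_2-a_1^2)^2}=\Big(1-\frac{a_1^2}{a_0a_2}\Big)^{-1}\le\kappa .
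\end{equation}
Since $T_h\varphi-\ell=T_h(\varphi-\ell)$, this proves \eqref{loc}. If $k$ is nonincreasing on $[0,1]$, let $r(y)$ be the length of $\{t\in[0,1]:k(t)>y\}$. Then $(j+1)\mu_j=\int_0^\infty r(y)^{j+1}dy$, and Cauchy--Schwarz gives $4\mu_1^2\le3\mu_0\mu_2$, that is, $\kappa\le4$.
\end{proof}

\begin{lemma}\label{l2}
Under $(H)$, $R_n\|\E\hat C_n-C\|\to0$.
\end{lemma}

\begin{proof}
Given $X_1$, the variable $\hat U_1$ has variance at most $1/(4n)$ and mean within $1/(2n)$ of $\bar F_n(X_1)$. Hence $\E[(\hat U_1-U_1)^2\mid X_1]\le\rho_n^2$, where $\rho_n=n^{-1/2}+\beta_n$. The indicators of $\{\hat U_1\le u\}$ and $\{U_1\le u\}$ differ only if $|\hat U_1-U_1|\ge|U_1-u|$. By Chebyshev's inequality given $X_1$, this has probability at most
$$\int_0^1\min\Big(1,\frac{\rho_n^2}{(t-u)^2}\Big)dt\le4\rho_n .$$
The same holds for $\hat V_1$. As $\E\hat C_n(u,v)=\PP(\hat U_1\le u,\hat V_1\le v)$, we get $\|\E\hat C_n-C\|\le8\rho_n$.
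\end{proof}

\begin{proposition}\label{p1}
Assume $(H)$, and let $C_u$ and $C_v$ exist on $(0,1)^2$. Almost surely, along every subsequence on which $\alpha_n\to g\in\mathcal K$,
\begin{equation}\label{exp}
Z_n(u,v)=g(u,v)-p_n\,g(u,1)-q_n\,g(1,v)+o(1)
\end{equation}
uniformly on $(0,1)^2$. Here $p_n,q_n\in[0,1]$ are values of $C_u$ and $C_v$ at points whose distance to $(u,v)$ is uniformly $O(1/R_n)$.
\end{proposition}

\begin{proof}
Almost surely no $U_i$ is one of the countably many levels at which $F$ is flat. Then $X_i\le x$ is equivalent to $U_i\le F(x)$ for all $i$ and $x$, and likewise for $Y_i$. Since $g(F(\cdot),1)$ is uniformly continuous, we have, uniformly in $x$,
\begin{equation}\label{marg}
R_n(\hat F_n-\bar F_n)(x)=\int\alpha_n\big(F(x-tb_{n1}),1\big)k(t)\,dt=g(F(x),1)+o(1).
\end{equation}
Let $x$ be the largest solution of $\hat F_n(x)=u$, and put $u'=F(x)$. Then $\hat U_i\le u$ if and only if $U_i\le u'$. By \eqref{marg} and $(H)$, $R_n(u-u')=g(u',1)+o(1)$; in particular $u-u'=O(1/R_n)$. Defining $v'$ in the same way, we obtain
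\begin{equation}\label{shift}
R_n(u-u')=g(u,1)+o(1),\qquad R_n(v-v')=g(1,v)+o(1).
\end{equation}
By the choice of $u',v'$ and the mean value theorem in each variable,
\begin{align*}
R_n(\hat C_n-C)(u,v)&=\alpha_n(u',v')-R_n\big(C(u,v)-C(u',v')\big)\\
&=\alpha_n(u',v')-p_nR_n(u-u')-q_nR_n(v-v').
\end{align*}
Now $\alpha_n(u',v')=g(u,v)+o(1)$, so \eqref{shift} and Lemma \ref{l2} give \eqref{exp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By \eqref{rep}, the quantity under the upper limit in \eqref{lil} is $S_n=\sup_h\|T_hZ_n\|$. It is measurable, by continuity in $(h,u,v)$, and symmetric in the first $n$ observations. By the Hewitt--Savage zero-one law, $\limsup S_n$ is almost surely a constant $A(c)\in[0,\infty]$.

\smallskip
\emph{Upper bound.} Let $g\in\mathcal K$ correspond to $f$, and let $p,q\in[0,1]$. The variable
$$\xi=\I\{U\le u,V\le v\}-p\,\I\{U\le u\}-q\,\I\{V\le v\}$$
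takes its values among $0$, $-p$, $-q$ and $1-p-q$. Any two of these differ by at most $1$, so $\operatorname{Var}\xi\le1/4$ and
\begin{equation}\label{var}
|g(u,v)-p\,g(u,1)-q\,g(1,v)|=|\E[f(U,V)\xi]|\le(\operatorname{Var}\xi)^{1/2}\le\tfrac12 .
\end{equation}
By the Fact, every subsequence has a further subsequence on which \eqref{exp} holds. Hence $\limsup\|Z_n\|\le1/2$, and \eqref{loc} with $\ell=0$ gives $A(c)\le\kappa/2$. By Lemma \ref{l1}, this also proves (a).

\smallskip
\emph{Lower bound.} The sets $\{C=W\}$ and $\{C=M\}$ are disjoint and closed in the connected set $(0,1)^2$. Neither is the whole square, because $W$ and $M$ have no partial derivatives at $(\frac12,\frac12)$. So $W<C<M$ at some point $z_0=(u_0,v_0)$. This says that the four quadrants with vertex $z_0$ have positive probabilities $\pi_1,\dots,\pi_4$ under the law of $(U,V)$.

Put $\lambda=(\sum_j1/\pi_j)^{-1/2}$. Let $f=\pm\lambda/\pi_j$ on the $j$th quadrant, with the plus sign on the lower left and upper right ones and the minus sign on the other two. Then $\E f=0$ and $\E f^2=1$, and the corresponding $g\in\mathcal K$ satisfies
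$$g(u_0,v_0)=\lambda,\qquad g(u_0,1)=g(1,v_0)=0 .$$
By the Fact, $\alpha_n\to g$ along some subsequence. Along it, \eqref{exp} gives $\sup_{|z-z_0|_\infty\le b_n}|Z_n(z)-\lambda|\to0$, so $T_{b_n}Z_n(z_0)\to\lambda$ by \eqref{loc}. Thus $A(c)\ge\lambda>0$.

\smallskip
\emph{Case \textup{(b)}.} Put $Lg(u,v)=g(u,v)-C_u(u,v)g(u,1)-C_v(u,v)g(1,v)$. The derivative $C_u$ is bounded, and uniformly continuous on $[\delta,1-\delta]\times[0,1]$ for each $\delta>0$, while $g(u,1)\to0$ as $u\to0$ or $1$. The same applies to the last term. Hence $Lg$ extends continuously to $[0,1]^2$, and \eqref{exp} says that $Z_n\to Lg$ uniformly. By \eqref{loc} with $\ell=Lg(z)$,
\begin{equation}\label{conv}
\sup_{0<h\le b_n}\|T_hZ_n-Lg\|\to0\quad\text{along every subsequence on which }\alpha_n\to g .
\end{equation}
Therefore $A(c)=\sup_{g\in\mathcal K}\|Lg\|$. The first inequality in \eqref{var} is an equality for a suitable multiple $f$ of $\xi-\E\xi$, so $A(c)=\sigma\le1/2$.
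\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Write $\E\CLL_{n,h}-C=T_h(\E\hat C_n-C)+(T_hC-C)$. The first term is uniformly $o(1/R_n)$ by Lemmas \ref{l1} and \ref{l2}. The gradient of $C$ is Lipschitz, so within distance $h$ of $z$ the function $C$ differs from its tangent plane at $z$ by $O(h^2)$, uniformly in $z$. Lemma \ref{l1} then gives $\|T_hC-C\|=O(b_n^2)=o(1/R_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The copula satisfies (b), and the proof of \eqref{conv} uses no lower bound on $b_n$. By \eqref{conv} and Theorem \ref{t2}, along every subsequence on which $\alpha_n\to g$ we have $R_n(\CLL_{n,h}-C)\to Lg$, uniformly in $(u,v)$ and in $0<h\le b_n$. We may therefore substitute $h=\hat h_n(u,v)$, and the upper limit equals $\sup_{g\in\mathcal K}\|Lg\|=\sigma$.
\end{proof}

\appendix

\section{The smoothing of the margins}

\subsection*{Some condition is needed}
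Let $X$ and $Y$ be independent, with $Y$ uniform on $[0,1]$ and $F(x)=\frac12(1+\operatorname{sgn}(x)|x|^{1/2})$ on $[-1,1]$. Take any kernel, $b_{n1}=n^{-1/3}$ and $b_{n2}=1/n$. We show that $\limsup S_n=\infty$ almost surely.

Put $h=c(\log n)/n$, $x_n=n^{-3/4}$ and $y_n=\frac12-n^{-2/5}$. We have $\bar F_n(0)=\frac12$ and $\bar F_n'\le\|k\|b_{n1}^{-1/2}$, so $\bar F_n(x_n)=\frac12+o(n^{-1/2})$. The summands of $\hat F_n(x_n)$ are bounded and their variance tends to $\frac14$. By the central limit theorem, $\PP(\hat F_n(x_n)\le\frac12-h)\to\frac12$. Also $\PP(\hat G_n(y_n)\le\frac12-h)\to1$. Since $k_{1/2,h}=k$ for large $n$, on the intersection of these two events
$$\CLL_{n,h}(\tfrac12,\tfrac12)\ge\frac1n\sum_{i=1}^n\I\{X_i\le x_n,Y_i\le y_n\}=\tfrac14+\tfrac14n^{-3/8}+O_P(n^{-2/5}).$$
So the estimator exceeds $\frac14+\frac15n^{-3/8}$ with probability at least $\frac12-o(1)$. The same argument at $(-x_n,1-y_n)$, with the inequalities reversed, shows that it is below $\frac14-\frac15n^{-3/8}$ with probability at least $\frac12-o(1)$. Whatever its expectation is,
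$$\PP\big(S_n\ge\tfrac15R_nn^{-3/8}\big)\ge\tfrac12-o(1).$$
As $R_nn^{-3/8}\to\infty$, we get $\limsup S_n=\infty$ with probability at least $\frac12$, hence almost surely by the zero-one law.

\subsection*{Regular margins need no rate}
Theorem \ref{t1} remains true if $(H)$ is replaced by the following condition on $F$, together with its analogue for $G$. The law $F$ has a density $F'$ that is continuous and positive on an open interval and zero elsewhere, and $F'\le B\bar F_n'$ for some constant $B$ and all large $n$. Normal, exponential and uniform laws satisfy this for every $b_{n1}\to0$.

Indeed, we then have $F=\psi_n\circ\bar F_n$, with $\psi_n$ nondecreasing and $B$-Lipschitz on $[0,1]$. The maps $\psi_n$ tend uniformly to the identity. Also $\psi_n'\to1$ uniformly on compact subsets of $(0,1)$, because $\bar F_n'\to F'$ locally uniformly on the interval. Write $G=\chi_n\circ\bar G_n$ in the same way.

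The indicators of $\{\hat U_1\le u\}$ and $\{U_1\le\psi_n(u)\}$ differ only if $|\psi_n(\hat U_1)-U_1|\ge|U_1-\psi_n(u)|$. The proof of Lemma \ref{l2}, with $\rho_n=Bn^{-1/2}$, therefore gives
$$\big|\E\hat C_n(u,v)-C(\psi_n(u),\chi_n(v))\big|\le8Bn^{-1/2}.$$
In the proof of Proposition \ref{p1}, formula \eqref{marg} does not use $(H)$. It gives $u-u'=o(1)$ and $R_n(u-\bar F_n(x))=g(u,1)+o(1)$. Since $u'=\psi_n(\bar F_n(x))$, it follows that $R_n(\psi_n(u)-u')=g(u,1)+o(1)$ uniformly; near $u=0$ and $u=1$ one uses the Lipschitz bound and the smallness of $g(u,1)$. Applying the mean value theorem to $C(\psi_n(u),\chi_n(v))-C(u',v')$ now yields \eqref{exp}, with the derivatives taken at distance $o(1)$ from $(u,v)$. This is all that the proof of Theorem \ref{t1} uses.

\section{An example with $A(c)>3$}

Let $\phi\le1$ be a smooth even probability density, vanishing outside $[-1,1]$ and nonincreasing on $[0,1]$, with $\phi'(\frac12)\le-30$. A sufficiently sharp mollification of the indicator of $[-\frac12,\frac12]$ will do. Let $\Phi$ be its distribution function and $\theta(u)=u/(2-u)$. Define $C(0,v)=0$ and
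$$C(u,v)=\theta(u)v+(1-\theta(u))\,\frac u2\,\Phi\Big(\frac{2v-1}u\Big),\qquad 0<u\le1 .$$
Then $C(u,0)=0$, $C(u,1)=u$ and $C(1,v)=v$, and
$$C_v(u,v)=1-(1-\theta(u))\Big(1-\phi\Big(\frac{2v-1}u\Big)\Big)$$
is nonnegative and nondecreasing in $u$. So $C$ is a copula. It is smooth for $u>0$, and $C(u,v)/u$ converges as $u\downarrow0$ for each $v$. Hence both partial derivatives exist everywhere on $[0,1]^2$ (one-sided on the boundary), and they are bounded by $1$.

Assume $(H)$, and let $h=b_n\ge1/\log n$, so that $hR_n\to\infty$. The function $f(u,v)=\operatorname{sgn}(\frac12-v)$ gives $g\in\mathcal K$ with $g(1,\frac12)=\frac12$. Along a subsequence on which $\alpha_n\to g$, Proposition \ref{p1} shows that, for $-1\le s<0$ and $|t|\le1$,
$$Z_n\big(-sh,\tfrac12+(\tfrac58-t)h\big)\to-\tfrac12\,\phi\Big(\frac{2t-5/4}s\Big).$$
The kernel $k_0=k_{0,h}$ does not depend on $h$. Dominated convergence, applied to $T_hZ_n(0,\frac12+\frac58h)$, gives
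$$A(c)\ge\tfrac12|J|,\qquad J=\iint\phi\Big(\frac{2t-5/4}s\Big)k_0(s)k(t)\,ds\,dt .$$

Now let $k$ be the uniform density on $\{t:\,||t|-\frac12|\le\eta\}$, with $\eta$ small. Then $k_0$ vanishes unless $|s+\frac12|\le\eta$. It has integral $1$ and first moment $0$, and $\int|k_0|\le\kappa^{1/2}=O(1/\eta)$ by \eqref{L1}. By Taylor's formula at $s=-\frac12$, the integral with respect to $k_0(s)\,ds$ equals $\phi(w)+w\phi'(w)+O(\eta)$ uniformly in $t$, where $w=\frac52-4t$. As $\eta\to0$, $k$ concentrates equally at $t=\pm\frac12$, so
$$J\to\tfrac12\big(\phi(\tfrac12)+\tfrac12\phi'(\tfrac12)\big)\le-7 .$$
Hence $A(c)>3$ for all sufficiently small $\eta$.

\end{document}
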